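\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\mathbf t}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Detection Thresholds for Jumps with Sparse Sample Paths]
{Detection Thresholds for Jumps: Linear SDE with Predictable Jump Amplitude and Sparse Sample Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
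This article determines how large the jumps of a linear stochastic differential equation must be before they can be detected from $n$ independent paths, each measured with error at a fixed number $r\ge2$ of random times. We assume bounded jumps of finite activity, unknown deterministic drift and diffusion coefficients (the latter Lipschitz and nondegenerate), eight moments, and a design density bounded above and below. In root mean square on an interior time interval, the minimax threshold is $\min\{n^{-1/8},n^{-2d/(12d+5)}\}$ for a deterministic amplitude $\xi(t)$ of smoothness $d\ge1$, and $n^{-1/8}$ for a general deterministic amplitude. For a predictable amplitude it is $n^{-1/14}$, and the best choice of observation times improves this only to $n^{-1/12}$. The last two lower bounds come from an explicit equation whose jumps hide by opposing the recent Brownian motion. It follows that the estimation rates stated by Jha, Dhar and Panda cannot hold uniformly in their proposed extension to predictable amplitudes, for any estimator and any $d\ge1$.
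\end{abstract}

\maketitle

\section{Introduction}

Stochastic differential equations (SDEs) have become a working model for longitudinal data, in which many subjects are each measured a few times (see, e.g., \cite{MSP,AHO}). A Poisson term lets such a model describe sudden shocks as well as continuous fluctuation (see, e.g., \cite{App}).

With sparse data, however, a shock is not seen directly. It falls between two visits, and the visits are noisy. A jump coefficient can be estimated only to the extent that it can be told from zero. The present work finds the exact order of the smallest jump coefficient that can be told from zero, and shows that this order changes drastically when the coefficient may depend on the past of the path.

\subsection{The stochastic model}

Following Jha, Dhar and Panda \cite{JDP}, we study
\begin{equation}\label{sde}
dX(t)=\mu(t)X(t)\,dt+\sigma(t)\,dW(t)+\int_K\xi(t,y)\,\tilde\eta(dt,dy),\qquad t\in[0,1],
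\end{equation}
where $K=\{|y|\le1\}$, $W$ is a Brownian motion, and $\tilde\eta$ is an independent compensated Poisson measure with intensity $dt\,\nu(dy)$ and $\lambda:=\nu(K)<\infty$. Each of $n$ independent paths is measured with error at $r$ random times, and $r\ge2$ is fixed.

For deterministic $C^d$ coefficients with $\xi=\xi(t)$, \cite[Theorem 5.3]{JDP} states convergence rates for estimators of $\sigma^2$ and $\xi^2$. With $r$ fixed and the best bandwidths, these rates are
\begin{equation}\label{jdp}
(\log n/n)^{d/(2d+4)}.
\end{equation}
It is further asserted in \cite[Section 1.1]{JDP} that the theory carries over to predictable amplitudes $\xi(t,y)$.

We consider the easier task of testing $\xi=0$. Under assumptions {\bf(A1)--(A5)} of Section \ref{s2}, with $\xi$ measured in root mean square on a fixed interior interval, we obtain the following thresholds. The upper and lower bounds agree up to constants.

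\begin{center}
\begin{tabular}{lll}
\toprule
Jump amplitude & Observation times & Threshold\\
\midrule
deterministic $\xi(t)$ of smoothness $d\ge1$ & random & $\min\{n^{-1/8},\,n^{-2d/(12d+5)}\}$\\
deterministic $\xi(t,y)$ & random & $n^{-1/8}$\\
predictable & random & $n^{-1/14}$\\
predictable & best possible choice & $n^{-1/12}$\\
\bottomrule
\end{tabular}
\end{center}

Thus jumps of size $\eps$ call for about $\eps^{-8}$ paths when the amplitude is deterministic and $\eps^{-14}$ paths when it is predictable.

\subsection*{A remark on the jump coefficient $\xi$}

The mean and covariance of $X$ depend on $\sigma$ and $\xi$ only through $\sigma^2+\E\int_K\xi^2d\nu$. Accordingly, the formulas for $\widehat\sigma^2_T$ and $\widehat\xi^2$ in \cite[Section 4.1]{JDP} are rearrangements of one equation, and they do not separate the two coefficients. Our lower bounds apply to all procedures, whether or not they use moments. In our main example $\xi^2$ is a deterministic constant, so the mean and covariance equations of \cite{JDP} hold unchanged. Even so, no estimator of $\sigma^2$ or $\xi^2$ has worst-case error $o(n^{-1/7})$, whereas \eqref{jdp} is $o(n^{-1/7})$ for every $d\ge1$.

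Earlier, Mohammadi et al.\ \cite{MSP} treated this sampling scheme for equations without jumps, and Aue et al.\ \cite{AHO} obtained nearly minimax rates for Gauss--Markov paths observed sparsely without error. Tests for jumps such as \cite{AJ,AJL} use one path observed at high frequency. The closest results are those of Rei{\ss} \cite{Rei} and Carpentier et al.\ \cite{CDM} for noiseless, equally spaced increments of a L\'evy process. The first uses the fourth moment to test for jumps. The second shows that the third and fourth moments of the L\'evy measure govern the detection of small jumps, which corresponds to the exponents $1/6$ and $1/8$. The second line of the table shows that the familiar $1/8$ survives in the present scheme. We know of no earlier counterpart of the other three lines.

Processes that imitate Brownian motion were built in \cite{FWY,HK}, but they do not serve our purpose: those of \cite{FWY} are continuous, and those of \cite{HK} match only one-time marginals. The use of short-lag fourth moments to measure jumps is standard (see, e.g., \cite{BN}), and the random-sign prior of Section \ref{s63} is Ingster's method \cite{IS}.

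\subsection{Novelties and technical challenges}

The argument has three ingredients.
\begin{itemize}
\item \emph{Hiding the jumps.} Deterministic amplitudes always create a positive fourth cumulant. We let the sign of a jump of size $\eps$ lean against the Brownian increments of the last $\eps^2$ units of time. A suitable rule cancels the leading terms of the fourth and sixth cumulants together. The main trace left is of size $\eps^6$, and it is present only for a fraction of order $\eps^2$ of the paths, those with two very close visits or a very early one. This gives the exponent $14=2\cdot6+2$.
\item \emph{Finding them again.} No predictable rule can cancel the fourth cumulant at lags much shorter than $\eps^2$. At such lags the signal is far smaller than the contributions of the errors and of the diffusion. A contrast on four time points removes both, with no regularity of $\xi$.
\item \emph{Removing the drift.} For deterministic amplitudes we need an accuracy near $n^{-1/2}$ although $\mu$ is merely bounded. We avoid estimating $\mu$ by testing whether two cumulant curves are proportional.
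\end{itemize}

\subsection{Organization of the Article}
Section \ref{s2} fixes the assumptions and the testing problem. Section \ref{s3} derives the moment relations, and Section \ref{s4} turns them into tests. The main results are in Section \ref{s5}, and the examples behind the lower bounds are constructed in Section \ref{s6}.

\section{Mathematical Framework and Preliminaries}\label{s2}

Fix $r\ge2$, $L\ge2$, the measure $\nu$, and an interval $J=[a,b]$ with $0<a<b<1$. Positive constants $c,C$, and those implied by $O$, $O_P$ and $\asymp$, depend only on $r,L,\lambda,J$ and, where it occurs, $d$. In particular, all bounds are uniform over the models considered. The noises $W$ and $\eta$ are a Brownian motion and a Poisson measure relative to a filtration $(\mathcal F_t)$, and $X(0)$ is $\mathcal F_0$-measurable.

{\bf (A1)} (Drift and diffusion.) The functions $\mu,\sigma$ are deterministic, $|\mu|\le L$, $L^{-1}\le\sigma^2\le L$, and $\sigma^2$ is $L$-Lipschitz.

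{\bf (A2)} (Bounded jumps.) The amplitude $\xi$ is predictable and $|\xi|\le L$.

{\bf (A3)} (Finite activity.) $0<\lambda<\infty$.

Put
\[
q_k(t)=\E\int_K\xi^k(t,y)\,\nu(dy),\qquad Q(s,t)=\int_s^tq_4(v)\,dv,\qquad \|\xi\|^2=\int_Jq_2(t)\,dt .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\Big(\int_s^tq_2\Big)^2\le\lambda(t-s)Q(s,t),\qquad\text{and so}\qquad Q(a,b)\ge\|\xi\|^4/\lambda .
\end{equation}

\subsection{Two standard inequalities}
For $M_t=\int_s^t\int_K\xi\,d\tilde\eta$ and $p\ge2$, Kunita's inequality \cite[Theorem 4.4.23]{App} gives
\begin{equation}\label{kunita}
\E|M_t|^p\le C_p\,\E\Big[\Big(\int_s^t\!\!\int_K\xi^2\,d\nu\,dv\Big)^{p/2}+\int_s^t\!\!\int_K|\xi|^p\,d\nu\,dv\Big].
\end{equation}
If $F$ is a function of $N$ independent variables, and changing any one of them changes $F$ by at most $\gamma$, then the bounded differences inequality \cite{McD} gives
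\begin{equation}\label{mcd}
\E\,e^{x(F-\E F)}\le e^{Nx^2\gamma^2/8},\qquad x\in\mathbb R .
\end{equation}

\subsection{Measurement Scheme}
For independent copies $X_1,\dots,X_n$ of $X$, the data are the times $T_{ij}$ and the values
\[
Y_{ij}=X_i(T_{ij})+U_{ij},\qquad 1\le i\le n,\quad1\le j\le r .
\]
Paths, times and errors are mutually independent.

{\bf (A4)} The $T_{ij}$ are i.i.d.\ on $[0,1]$, with a density taking values in $[L^{-1},L]$.

{\bf (A5)} The $U_{ij}$ are i.i.d.\ and centered, $\E U_{ij}^8\le L^8$ and $\E X(0)^8\le L^8$.

We do not order the times; ordered times can be relabeled at random. Standard normal errors satisfy {\bf(A5)}. By \eqref{kunita} and Gr\"onwall's lemma, $\sup_t\E X(t)^8\le C$.

\subsection{The testing problem}
We use three nested classes of amplitudes. The class $\Xi_{\rm pred}$ contains all those satisfying {\bf(A2)}, and $\Xi_{\rm det}$ contains the deterministic ones. For real $d\ge1$, the class $\Xi_d\subset\Xi_{\rm det}$ consists of the functions $\xi(t)$ whose derivative of order $\lceil d\rceil-1$ is H\"older with exponent $d+1-\lceil d\rceil$ and constant $L$. Let
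\[
\mathcal R_n(\Xi,\rho)=\inf_{\psi}\Big\{\sup_{\xi=0}\PP(\psi=1)+\sup_{\xi\in\Xi,\ \|\xi\|\ge\rho}\PP(\psi=0)\Big\}.
\]
The infimum is over all tests. The suprema also run over $\mu$, $\sigma$, the initial value, the error law and the design density, subject to {\bf(A1)--(A5)}.

\begin{definition}
A sequence $\rho_n$ is the detection threshold of $\Xi$ if
\[
\lim_{\Lambda\to\infty}\limsup_{n\to\infty}\mathcal R_n(\Xi,\Lambda\rho_n)=0
\qquad\text{and}\qquad
\lim_{\Lambda\to0}\liminf_{n\to\infty}\mathcal R_n(\Xi,\Lambda\rho_n)=1 .
\]
\end{definition}

We also consider \emph{chosen times}. In that case {\bf(A4)} is dropped, the statistician selects the $r$ times of path $i$, possibly at random and using the data from paths $1,\dots,i-1$, and the infimum also runs over these selection rules.

\section{Deterministic Moment Relations for Jump Detection}\label{s3}

The first relation holds for every predictable amplitude. What matters is that its error is at most a small fraction of the signal $Q$, plus a term that is cubic in the lag.

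\begin{proposition}\label{p-inc}
Assume {\bf(A1)--(A3)} and {\bf(A5)}. For $0\le s<t\le1$, put $u=t-s$ and $\Delta=X(t)-X(s)$. Then
\begin{equation}\label{m2}
\E\Delta^2=\int_s^t(\sigma^2+q_2)+O(u^2).
\end{equation}
Moreover, for each $\theta>0$ there are $C_\theta,u_\theta>0$ such that, for $u\le u_\theta$,
\begin{equation}\label{m4}
\big|\E\Delta^4-3\sigma^4(s)u^2-Q(s,t)\big|\le\theta\,Q(s,t)+C_\theta u^3 .
\end{equation}
\end{proposition}

\begin{proof}
Write $Q=Q(s,t)\le Cu$. For $v\in[s,t]$, split $\Delta_v=X(v)-X(s)$ into its drift, Brownian and jump parts, $\Delta_v=D_v+B_v+M_v$. By \eqref{cs} and \eqref{kunita}, their $L^p(\PP)$ norms satisfy
\begin{equation}\label{apriori}
\|D_v\|_8\le Cu,\qquad\|B_v\|_8\le Cu^{1/2},\qquad\|M_v\|_2\le C(uQ)^{1/4},\qquad\|M_v\|_4\le CQ^{1/4}.
\end{equation}
In particular, $\int_s^t\E\Delta_v^4\,dv\le Cw$, where $w:=u^3+uQ$.

\emph{Step 1: Second moment.} By It\^o's formula \cite[Theorem 4.4.7]{App},
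\[
\E\Delta^2=\int_s^t\big(\sigma^2+q_2+2\mu\,\E[X(v)\Delta_v]\big)\,dv .
\]
Since $\E[X(v)\Delta_v]=\E\Delta_v^2+\E[X(s)D_v]=O(u)$, we get \eqref{m2}.

\emph{Step 2: Fourth moment.} The stochastic integrals in It\^o's formula for $\Delta_v^4$ are martingales, because the eighth moments of $X$ are bounded. Hence $\E\Delta^4=Q+I_1+I_2+I_3$, where
\[
I_1=6\int_s^t\sigma^2\,\E\Delta_v^2\,dv,\quad
I_2=\int_s^t\E\int_K(6\Delta_v^2\xi^2+4\Delta_v\xi^3)\,d\nu\,dv,\quad
I_3=4\int_s^t\mu\,\E[X(v)\Delta_v^3]\,dv .
\]
By \eqref{m2}, \eqref{cs} and the Lipschitz condition, $I_1=3\sigma^4(s)u^2+O(u^3+u^{3/2}Q^{1/2})$. H\"older's inequality gives $|I_2|\le C(w^{1/2}Q^{1/2}+w^{1/4}Q^{3/4})$.

For $I_3$, write $X(v)\Delta_v^3=\Delta_v^4+X(s)\Delta_v^3$ and note that $\E[X(s)B_v^3]=0$. With $N_v=D_v+M_v$ we have $|\Delta_v^3-B_v^3|\le C(|N_v|B_v^2+|N_v|^3)$. So \eqref{apriori} yields
\[
|\E[X(s)\Delta_v^3]|\le C\|X(s)\|_4\big(\|N_v\|_2\|B_v\|_8^2+\|N_v\|_4^3\big)\le C\big(u^2+u^{5/4}Q^{1/4}+Q^{3/4}\big),
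\]
and $|I_3|\le C(w+w^{3/4}Q^{1/4}+w^{1/4}Q^{3/4})$.

The left side of \eqref{m4} is therefore at most $C\sum_{j=1}^4w^{j/4}Q^{1-j/4}$. By Young's inequality this is at most $\theta Q/2+C_\theta w$. Take $u_\theta=\theta/(2C_\theta)$.
\end{proof}

To isolate $Q$ we use two contrasts. For a function $F$ of two times, let $F_{jk}=F(s+ju,s+ku)$ and
\begin{align*}
\mathcal C_{s,u}F&=12\,(F_{02}+F_{23})-\tfrac{13}2\,(F_{01}+F_{12}+F_{23})-\tfrac92\,F_{03},\\
\mathcal D_{s,u}F&=F_{01}+F_{12}-F_{02}.
\end{align*}
Each of the three groups of terms in $\mathcal C_{s,u}$ corresponds to a partition of $[s,s+3u]$.

\begin{lemma}\label{l-con}
If $F(x,x')=\alpha_0+\alpha_1(x'-x)^2+V(x')-V(x)$ for an arbitrary function $V$, then
\[
\mathcal C_{s,u}F=V(s+3u)-V(s),\qquad\mathcal D_{s,u}F=\alpha_0-2\alpha_1u^2 .
\]
\end{lemma}

\begin{proof}
In $\mathcal C_{s,u}F$, the coefficient of $\alpha_0$ is $24-\frac{39}2-\frac92=0$, that of $\alpha_1u^2$ is $60-\frac{39}2-\frac{81}2=0$, and that of $V(s+3u)-V(s)$ is $12-\frac{13}2-\frac92=1$. The second identity is immediate.
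\end{proof}

For deterministic amplitudes there are exact relations at all lags. Let $A(t)=\exp\int_0^t\mu$. For $k=2,3,4$, let
\[
\kappa_k(t)=\kappa_k(0)+\int_0^tA^{-k}\,\big(q_k+\sigma^2\,\mathbb I\{k=2\}\big),
\]
where $\kappa_k(0)$ is the $k$th cumulant of $X(0)$.

\begin{proposition}\label{p-cum}
Assume {\bf(A1)--(A3)}, {\bf(A5)} and $\xi\in\Xi_{\rm det}$. Let $Y=X(s)+U$ and $Y'=X(t)+U'$, with independent errors. For $k=2,3,4$, the joint cumulant with $k-1$ copies of $Y'$ is
\begin{equation}\label{gamma}
\Gamma_k(s,t):=\cum(Y,Y',\dots,Y')=A(s)A(t)^{k-1}\kappa_k(s\wedge t).
\end{equation}
All joint moments of $(Y,Y')$ of order at most four are bounded and Lipschitz in $(s,t)$.
\end{proposition}

\begin{proof}
By variation of constants, $X/A=X(0)+\int(\sigma/A)\,dW+\iint(\xi/A)\,d\tilde\eta$. This process has independent increments, constant mean, and cumulants $\kappa_k(t)$. Cumulants are multilinear and additive over independent vectors. So the cumulant with $i\ge1$ copies of $Y$ and $j\ge1$ copies of $Y'$ is $A(s)^iA(t)^j\kappa_{i+j}(s\wedge t)$. The errors only add constants to the unmixed cumulants. Thus all cumulants of order at most four are bounded and Lipschitz, and the moments are polynomials in them.
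\end{proof}

\section{Construction of the Tests}\label{s4}

Both tests use only two measurements from each path. An empty average is set to zero, and $\Lambda_0$ is a large constant that controls the level.

\subsection{The short-lag statistic $\widehat S_1$}
Let $\delta=n^{-1/7}$, $\ell=\delta^3$ and
\[
\mathcal I=\{(s,u)\in(\ell\mathbb Z)^2:\ 0\le s\le1-7\delta,\ \ \delta\le u\le2\delta\}.
\]
For $x<x'$ in $\ell\mathbb Z$, let $\widehat m_k(x,x')$ be the average of $(Y_{i2}-Y_{i1})^k$ over the paths with $(T_{i1},T_{i2})$ in the square $[x,x+\ell)\times[x',x'+\ell)$. Let $\overline{\mathcal C}$ and $\overline{\mathcal D}$ be the averages of $\mathcal C_{s,u}$ and $\mathcal D_{s,u}$ over $\mathcal I$. The test rejects when
\begin{equation}\label{S1}
\widehat S_1:=\overline{\mathcal C}\widehat m_4-6\,(\overline{\mathcal D}\widehat m_2)\,(\overline{\mathcal C}\widehat m_2)>\Lambda_0\,\delta^3 .
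\end{equation}

\subsection{The proportionality statistic $\widehat S_2$}
Fix $k\in\{3,4\}$, and let $I_-=[a/4,a/2]$ and $I_+=[(1+b)/2,1]$. Between them take $m\le n^{1/4}$ non-overlapping intervals $B_1,\dots,B_m$ of length $\asymp1/m$, called bins. Cut each of $I_\pm,B_1,\dots,B_m$ into equal cells of length $\asymp n^{-1/4}$, and split the paths into two halves.

For cells $I,I'$, take the paths of the first half with $(T_{i1},T_{i2})\in I\times I'$ and arrange them in groups of four, discarding at most three. The cumulant in \eqref{gamma} is a linear combination of products of at most four moments. Evaluating each factor on a different member of a group gives an unbiased estimator of the corresponding cumulant of these paths. Let $\widehat\Gamma_k(I,I')$ be its average over the groups, and define $\widehat\Gamma_2(I,I')$ likewise.

Let $\widehat x_j$ be the average of $\widehat\Gamma_2(I,I')$ over the cells $I\subset B_j$, $I'\subset I_-$. Let $\widehat y_j$ be the average of $\widehat\Gamma_k(I,I')$ over $I\subset B_j$, $I'\subset I_+$. Put $\widehat V_{jl}=\widehat x_j\widehat y_l-\widehat x_l\widehat y_j$, and compute $\widehat V'$ in the same way from the second half. With $\langle V,V'\rangle=m^{-2}\sum_{j,l}V_{jl}V'_{jl}$, the test rejects when
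\begin{equation}\label{S2}
\widehat S_2:=\langle\widehat V,\widehat V'\rangle>\Lambda_0\sqrt m/n .
\end{equation}

\section{Main Results - Detection Thresholds and Limits of Estimation}\label{s5}

We first state the examples on which the lower bounds rest. In them
\begin{equation}\label{simple}
\mu=0,\qquad X(0)=1,\qquad U_{ij}\sim N(0,1).
\end{equation}
The \emph{Gaussian twin} of such a model with $\sigma=1$ and amplitude $\xi$ is the model \eqref{simple} without jumps and with $\sigma^2=1+q_2$. It has the same mean and covariance. We write $H^2=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance.

\begin{theorem}\label{t-ex}
Assume {\bf(A3)}, \eqref{simple} and $\sigma=1$, and let $r$ be fixed.
\begin{itemize}
\item[$(i)$] For every small $\eps>0$ there is an amplitude $\xi(t)\in\{-\eps,\eps\}$, free of $y$ and predictable for the filtration generated by $X$, with the following property. For every $\bt\in[0,1]^r$, the laws of $(X(t_j)+U_j)_{j\le r}$ in this model and in its twin satisfy
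\[
H^2\le C\eps^{12}.
\]
If the points $0,t_1,\dots,t_r$ are more than $\eps^2$ apart, then $H^2\le C\eps^{16}$.
\item[$(ii)$] Assume {\bf(A4)}, and let $d\ge1$ and $d_*=\max\{d,5/4\}$. For each $\gamma>0$ there is $c_\gamma>0$ such that, for all large $n$, some finite family in $\Xi_d$ has the following properties. Its members share the same function $\xi^2$, and $\|\xi\|\ge c_\gamma n^{-2d_*/(12d_*+5)}$. For any test of their common twin against the family, the type I error and the largest type II error sum to at least $1-\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
See Section \ref{s6}.
\end{proof}

The main result shows that these examples are the worst possible, up to constants.

\begin{theorem}\label{t-main}
Assume {\bf(A1)--(A5)}, with $r\ge2$ and $J\subset(0,1)$ fixed.
\begin{itemize}
\item[$(i)$] The detection threshold of $\Xi_{\rm pred}$ is $n^{-1/14}$.
\item[$(ii)$] With chosen times in place of {\bf(A4)}, the detection threshold of $\Xi_{\rm pred}$ is $n^{-1/12}$.
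\item[$(iii)$] The detection threshold of $\Xi_{\rm det}$ is $n^{-1/8}$. For $d\ge1$, that of $\Xi_d$ is $\min\{n^{-1/8},n^{-2d/(12d+5)}\}$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Proof of $(i)$.}

\textbf{Step 1. Lower bound.}
Take the model of Theorem \ref{t-ex}$(i)$, for which $\|\xi\|\asymp\eps$. By {\bf(A4)}, two of the points $0,T_{i1},\dots,T_{ir}$ lie within $\eps^2$ of each other with probability at most $C\eps^2$. So $H^2\le C\eps^{14}$ for the data from one path. The affinity $1-H^2/2$ is multiplicative, and hence $H^2\le Cn\eps^{14}$ for the whole sample. Total variation is at most $H$, so the errors of any test sum to at least $1-(Cn\eps^{14})^{1/2}$. Take $\eps$ to be a small multiple of $n^{-1/14}$.

\textbf{Step 2. Fluctuations of $\widehat S_1$.}
Since $n\ell^2=n^{1/7}$, Chernoff's bound shows that, with probability tending to one, every square used in \eqref{S1} receives at least $cn\ell^2$ paths. Condition on times with this property, and let $m_k$ be the conditional mean of $\widehat m_k$. Different squares use different paths, each square enters at most five of the contrasts $\mathcal C_{s,u}$ and three of the $\mathcal D_{s,u}$, and $|\mathcal I|\asymp\delta/\ell^2$. So each of $\overline{\mathcal C}\widehat m_4$, $\overline{\mathcal C}\widehat m_2$ and $\overline{\mathcal D}\widehat m_2$ has conditional variance at most
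\begin{equation}\label{var1}
\frac{C}{|\mathcal I|\,n\ell^2}\le\frac C{n\delta}=C\delta^6 .
\end{equation}

\textbf{Step 3. Centering of $\widehat S_1$.}
The variable $U_{i2}-U_{i1}$ is symmetric. Call its second and fourth moments $\tau$ and $\tau_4$. Given the times,
\[
\E(Y_{i2}-Y_{i1})^2=\tau+\E\Delta^2,\qquad\E(Y_{i2}-Y_{i1})^4=\tau_4+6\tau\,\E\Delta^2+\E\Delta^4 .
\]
Apply Proposition \ref{p-inc} with $\theta=1/46$. Moving the two times to the corner of their square changes $\int(\sigma^2+q_2)$, $Q$ and the squared lag by $O(\ell)=O(\delta^3)$. Thus, for each pair $(x,x')$ occurring in $\mathcal C_{s,u}$ or $\mathcal D_{s,u}$,
\begin{align*}
m_2(x,x')&=\tau+\int_x^{x'}(\sigma^2+q_2)+O(\delta^2),\\
(m_4-6\tau m_2)(x,x')&=\tau_4-6\tau^2+3\sigma^4(s)(x'-x)^2+Q(x,x')+e(x,x'),
\end{align*}
where $|e(x,x')|\le Q(x,x')/46+C\delta^3$. The first line, Lemma \ref{l-con} and \eqref{var1} give $\overline{\mathcal D}\widehat m_2=\tau+O_P(\delta^2)$ and $\overline{\mathcal C}\widehat m_2=O_P(\delta)$. Therefore
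\[
\widehat S_1=\overline{\mathcal C}(m_4-6\tau m_2)+O_P(\delta^3).
\]
As $Q$ is additive and $12+\frac{13}2+\frac92=23$, we have $|\mathcal C_{s,u}e|\le\frac12Q(s,s+3u)+C\delta^3$. Let $\overline Q$ be the average of $Q(s,s+3u)$ over $\mathcal I$. By Lemma \ref{l-con},
\begin{equation}\label{key}
|\widehat S_1-\overline Q|\le\tfrac12\overline Q+O_P(\delta^3).
\end{equation}

\textbf{Step 4. Level and power.}
If $\xi=0$, then $\overline Q=0$, and the level is small for large $\Lambda_0$. For large $n$, each point of $J$ lies in $[s,s+3u]$ for a fraction at least $\delta$ of the pairs in $\mathcal I$. So \eqref{cs} gives $\overline Q\ge\delta\|\xi\|^4/\lambda$. If $\|\xi\|\ge\Lambda\delta^{1/2}=\Lambda n^{-1/14}$, then $\overline Q\ge\Lambda^4\delta^3/\lambda$. By \eqref{key}, the power is close to one for large $\Lambda$.

{\bf Proof of $(ii)$.}
By Theorem \ref{t-ex}$(i)$, the affinity for one path is at least $1-C\eps^{12}$, whatever its times. Integrating out the paths from the last to the first shows that the affinity for the sample is at least $(1-C\eps^{12})^n$, under every selection rule. The lower bound follows as in Step 1.

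For the upper bound, take $\delta=n^{-1/6}$ and $\mathcal I=\{(3j\delta,\delta):j\in\mathbb Z,\ 0\le j\le(3\delta)^{-1}-1\}$. Divide the paths evenly among the $5|\mathcal I|$ pairs of times that occur in the contrasts, and observe them exactly at those times. The variances in \eqref{var1} are now at most $C/n=C\delta^6$. Steps 3 and 4 are unchanged, and $\delta^{1/2}=n^{-1/12}$.

{\bf Proof of $(iii)$.}
We have $n^{-2d_*/(12d_*+5)}=\min\{n^{-1/8},n^{-2d/(12d+5)}\}$ and $\Xi_1\subset\Xi_{\rm det}$. So Theorem \ref{t-ex}$(ii)$ gives both lower bounds. For the upper bounds we use \eqref{S2}. Condition on the cells that contain the times. With probability tending to one, each rectangle $I\times I'$ in use receives at least $cn^{1/2}$ paths from each half, and we work on this event.

\textbf{Step 1. The means.}
The moments of the paths in a rectangle are averages of the moments in Proposition \ref{p-cum}, which vary by $O(n^{-1/4})$ over the rectangle. A cumulant is a polynomial in the moments. Expand it to first order about the averaged moments and then average: the linear term vanishes. Hence $\E\widehat\Gamma_k(I,I')$ is the average of $\Gamma_k$ over the rectangle, up to $O(n^{-1/2})$. The two times are conditionally independent, so by \eqref{gamma},
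\[
\E\widehat x_j=c_-\int A\,d\pi_j+O(n^{-1/2}),\qquad\E\widehat y_j=c_+\int A\kappa_k\,d\pi_j+O(n^{-1/2}).
\]
Here $\pi_j$ is a probability measure on $B_j$, $c_-$ is an average of $A\kappa_2$ over $I_-$, and $c_+$ is an average of $A^{k-1}$ over $I_+$. By {\bf(A1)}, $c_\pm\asymp1$. Put
\[
\bar\kappa_j=\frac{\int A\kappa_k\,d\pi_j}{\int A\,d\pi_j},\qquad\mathcal V=\frac1{m^2}\sum_{j,l}(\bar\kappa_j-\bar\kappa_l)^2 .
\]
Write $|V|^2=\langle V,V\rangle$. The common mean $v$ of $\widehat V$ and $\widehat V'$ then satisfies
\[
c\,\mathcal V^{1/2}-Cn^{-1/2}\le|v|\le C\,\mathcal V^{1/2}+Cn^{-1/2}.
\]

\textbf{Step 2. The variance.}
The $2m$ variables $\widehat x_j,\widehat y_j$ are independent, with bounded means and variances at most $Cm/n$. So $\E|\widehat V-v|^2\le Cm/n$. For a fixed matrix $w$, split $\langle w,\widehat V-v\rangle$ into its uncorrelated linear and bilinear terms in the centered variables. The Cauchy--Schwarz inequality gives
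\[
\Var\langle w,\widehat V\rangle\le\frac C{m^4}\sum_{j,l}w_{jl}^2\Big(m\cdot\frac mn+\frac{m^2}{n^2}\Big)\le\frac{C|w|^2}n .
\]
The same bounds hold for $\widehat V'$. Since $\widehat S_2-|v|^2=\langle\widehat V-v,\widehat V'\rangle+\langle v,\widehat V'-v\rangle$ and the halves are independent,
\[
\E\big(\widehat S_2-|v|^2\big)^2\le C\big(|v|^2/n+m/n^2\big).
\]
If $\xi=0$, then $\kappa_k$ is constant and $\mathcal V=0$, so the level is small for large $\Lambda_0$. By Chebyshev's inequality, the power is close to one as soon as $n\mathcal V/\sqrt m$ is large.

\textbf{Step 3. The class $\Xi_{\rm det}$.}
Take $k=4$, $m=2$, $B_1=[a/2,a]$ and $B_2=[b,(1+b)/2]$. As $\kappa_4$ is nondecreasing, $\bar\kappa_2-\bar\kappa_1\ge cQ(a,b)$. By \eqref{cs}, $\mathcal V\ge c\|\xi\|^8$. This gives the rate $n^{-1/8}$ for $\Xi_{\rm det}$, and hence for every $\Xi_d$.

\textbf{Step 4. The class $\Xi_d$.}
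Take $k=3$. Cut $J$ into $\lceil n^{2/(12d+5)}\rceil$ blocks of equal length $h$, and each block into $\lceil16d^2\rceil$ equal bins. Let $s_i$ be the maximum of $|\xi|$ on block $i$, and call the block active if $s_i\ge8Lh^d$.

On an active block, $\xi$ is within $Lh^d\le s_i/8$ of a Taylor polynomial $P$ of degree less than $d$. Markov's inequality for polynomials gives $\max|P'|\le2d^2h^{-1}\max|P|$. So $|P|\ge\frac12\max|P|$ on a subinterval of length $h/(4d^2)$. There $\xi$ has constant sign and $|\xi|\ge s_i/4$, so $\kappa_3$ is monotone. The subinterval contains three consecutive bins $B_j,B_{j+1},B_{j+2}$, and therefore
\[
|\bar\kappa_{j+2}-\bar\kappa_j|\ge\lambda\int_{B_{j+1}}A^{-3}|\xi|^3\ge c\,h\,s_i^3 .
\]
Since $\mathcal V$ is twice the empirical variance of the $\bar\kappa_j$, H\"older's inequality gives
\[
\mathcal V\ge ch^3\sum_{\rm active}s_i^6\ge ch^2\Big(h\sum_{\rm active}s_i^2\Big)^3\ge ch^2\big(\|\xi\|^2/\lambda-64L^2h^{2d}\big)^3 .
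\]
If $\|\xi\|\ge\Lambda h^d$ with $\Lambda$ large, then $n\mathcal V/\sqrt m\ge c\Lambda^6nh^{6d+5/2}\asymp\Lambda^6$. As $h^d\asymp n^{-2d/(12d+5)}$, the proof is complete.
\end{proof}

\begin{corollary}\label{cor}
Assume {\bf(A1)--(A4)} and \eqref{simple}, with $r$ fixed. Let $\vartheta$ be either $\int_J\sigma^2$ or $\int_J\xi^2$. Then
\[
\liminf_{n\to\infty}\ \inf_{\widehat\vartheta}\ \sup\ \PP\big(|\widehat\vartheta-\vartheta|\ge c\,e_n\big)\ge\tfrac13
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $e_n=n^{-1/7}$, with the supremum over constant $\sigma$ and predictable $\xi(t)$ whose square is a deterministic constant;
\item[(b)] $e_n=n^{-4d/(12d+5)}$ with $d\ge5/4$, with the supremum over $\sigma$ and $\xi\in\Xi_d$.
\end{itemize}
\end{corollary}

\begin{proof}
Use the hypotheses from the lower bounds above, tuned so that the errors of every test sum to at least $2/3$. The value of $\vartheta$ is the same for all the alternatives, and it differs from that of the twin by $\|\xi\|^2$ or $\|\xi\|^2/\lambda$. Apply the bound to the test that selects the value nearer to $\widehat\vartheta$.
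\end{proof}

\begin{remark}[Discussion of Rates]
A uniform error bound for $\sigma^2$ or $\xi^2$ on $J$ gives the same bound for $\vartheta$. By Corollary \ref{cor}(a), no estimator attains \eqref{jdp} uniformly over predictable amplitudes, for any $d\ge1$. By (b), the same is true for deterministic coefficients when $d\ge3$, since $4d/(12d+5)<d/(2d+4)$ for $d>11/4$ and the examples have bounded $C^d$ norms. These are worst-case statements, whereas \cite[Theorem 5.3]{JDP} is phrased for a fixed model.

We do not treat $r\to\infty$. For bounded state-dependent amplitudes $\xi(t,X(t-),y)$, Theorem \ref{t-main} gives the lower bound $n^{-1/8}$ and the upper bound $n^{-1/14}$, and we leave the exact order open.
\end{remark}

\section{Proof of Theorem \ref{t-ex}}\label{s6}

\subsection{A formula for the likelihood ratio}
Assume \eqref{simple}, $\sigma=1$ and $|\xi|\le\eps$, with $\eps$ small. Fix $\bt\in[0,1]^r$; no constant below depends on it. Let $p$ be the density of $Y=(X(t_j)-1+U_j)_{j\le r}$. In the twin, $Y$ has the $N(0,\Sigma)$ density $\phi$, where $\Sigma_{jk}=\mathbb I\{j=k\}+\int_0^{t_j\wedge t_k}(1+q_2)$. For $z\in\mathbb C^r$, put
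\[
f(u)=f_z(u)=\sum_{j=1}^rz_j\,\mathbb I\{0\le u\le t_j\},\qquad
R(z)=\E\exp\Big(\int_0^1f\,dX-\frac12\int_0^1f^2(1+q_2)\Big).
\]
Then $\E e^{z\cdot Y}=e^{z\cdot\Sigma z/2}R(z)$, where the dot product is bilinear.

For a function $F$ on $\mathbb C^r$, let $F^*(y)=\E F(\Sigma^{-1}y+i\zeta)$ with $\zeta\sim N(0,\Sigma^{-1})$. We write $F=O_*(\gamma)$ if
\[
|F(z)|\le C\gamma\,(1+|z|)^C\exp\Big(C\eps^2|z|^2+\frac12\int_0^1(\im f)^2\Big)
\quad\text{on the strip }\ \{z:\eps\sup|\re f|\le1\}.
\]
Finally, let $\mathcal B=\{y\in\mathbb R^r:|y|\le1/(\eps\sqrt r)\}$.

\begin{lemma}\label{l-lr}
We have $p/\phi=R^*$ and $\int_{\mathcal B^c}(p+\phi)\le C\eps^{16}$. If $F=O_*(\gamma)$, then $\int_{\mathcal B}|F^*|^2\phi\le C\gamma^2$. In particular, $R-1=O_*(\gamma)$ implies $H^2(p,\phi)\le C(\gamma^2+\eps^{16})$.
\end{lemma}

\begin{proof}
The vector $Y$ has all exponential moments and contains an independent standard normal summand. So Fourier inversion applies to $e^{x\cdot y}p(y)$ for each $x\in\mathbb R^r$, and gives
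\[
p(y)=(2\pi)^{-r}\int_{\mathbb R^r}e^{z\cdot\Sigma z/2-z\cdot y}R(z)\,d\zeta,\qquad z=x+i\zeta .
\]
For $x=\Sigma^{-1}y$ the exponent equals $-\frac12y\cdot\Sigma^{-1}y-\frac12\zeta\cdot\Sigma\zeta$, which proves $p=\phi R^*$. The bound on $\mathcal B^c$ is Markov's inequality, as the sixteenth moments of $Y$ are bounded by \eqref{kunita}.

Since $I\le\Sigma\le CI$, the point $\Sigma^{-1}y+i\zeta$ lies in the strip when $y\in\mathcal B$. The density of $\zeta$ is at most $C\exp(-\frac12|\zeta|^2-\frac12\int f_\zeta^2)$. Hence $|F^*(y)|\le C\gamma(1+|y|)^Ce^{C\eps^2|y|^2}$ on $\mathcal B$, and this bound is square integrable against $\phi$ for small $\eps$. For the last claim, use $(\sqrt p-\sqrt\phi)^2\le(p/\phi-1)^2\phi$ on $\mathcal B$ and $(\sqrt p-\sqrt\phi)^2\le p+\phi$ on $\mathcal B^c$.
\end{proof}

We shall use the functions $g_0(x)=\cosh x-1-x^2/2$ and $g_1(x)=\sinh x-x$. For complex $x$ with $|\re x|\le1$,
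\begin{equation}\label{g}
|g_0(x)|+|g_1(x)|\le C|x|^2,\qquad|g_1(x)|\le C|x|^3,\qquad|g_0(x)|+|g_1(x)-x^3/6|\le C|x|^4 .
\end{equation}

\subsection{Proof of Theorem \ref{t-ex} $(i)$}

\textbf{Step 1. The construction.}
Let $\chi(x)=(4-6x)\,\mathbb I\{0\le x\le1\}$, so that
\begin{equation}\label{chi}
\int\chi=1,\qquad\int x\chi(x)\,dx=0,\qquad\int\chi^2=4 .
\end{equation}
Put $\chi_\eps(v)=\eps^{-2}\chi(v/\eps^2)$ and
\begin{equation}\label{beta}
Z(t)=\frac\eps{\sqrt{10}}\int_0^t\chi_\eps(t-s)\,dW(s),\qquad
\beta(t)=-\frac{\sqrt{10}}4\,e^{\Var Z(t)/2}\,\sin Z(t).
\end{equation}
Integration by parts shows that $Z$, and hence $\beta$, has continuous paths. By \eqref{chi}, $\Var Z(t)\le2/5$, so $\beta^2\le\frac58e^{2/5}<1$.

We first treat an auxiliary model with randomized signs. Its Poisson measure has rate $\lambda$ and marks uniform on $[-1,1]$, and its amplitude is
\[
\xi(t,y)=\eps\,\operatorname{sign}(\beta(t)-y).
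\]
Given $W$, a jump at time $t$ equals $\pm\eps$ with probability $(1\pm\beta(t))/2$. Thus $q_2=\lambda\eps^2$. The exponential formula for Poisson integrals, applied conditionally on $W$, gives $R(z)=\E[\mathcal E_fe^G]$, where
\[
\mathcal E_f=\exp\Big(\int_0^1f\,dW-\frac12\int_0^1f^2\Big),\qquad
G=\lambda\int_0^1\big[g_0(\eps f)+\beta\,g_1(\eps f)\big]du .
\]
Let $\bar f(u)=\int_0^u\chi_\eps(u-s)f(s)\,ds$, so that $|\bar f|\le C|z|$. The Gaussian moment generating function gives $\E[\mathcal E_fe^{\pm iZ(u)}]=\exp(-\frac12\Var Z(u)\pm i\eps\bar f(u)/\sqrt{10})$. Hence
\begin{equation}\label{tilt}
\E[\mathcal E_f\,\beta(u)]=-\frac{\sqrt{10}}4\sin\frac{\eps\bar f(u)}{\sqrt{10}} .
\end{equation}

\textbf{Step 2. Linearization.}
Let $z$ lie in the strip. By \eqref{g}, $|G|\le C\eps^2|z|^2$, so $|e^G-1-G|\le|G|^2e^{C\eps^2|z|^2}$. Also $|\mathcal E_f|=\mathcal E_{\re f}\exp(\frac12\int(\im f)^2)$.

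Let $\widetilde\E$ denote expectation under the measure with density $\mathcal E_{\re f}$. Under it, $W$ is a Brownian motion with deterministic drift, so $\beta(u)$ and $\beta(u')$ are independent when $|u-u'|>\eps^2$. By \eqref{tilt} applied to $\re f$, we have $|\widetilde\E\beta(u)|\le C\eps|z|$. Together with \eqref{g}, these facts give
\[
|\widetilde\E G|\le C\eps^4|z|^4,\qquad\widetilde\E|G-\widetilde\E G|^2\le C\eps^2\cdot\eps^6|z|^6 .
\]
Therefore $\widetilde\E|G|^2\le C\eps^8(1+|z|)^8$. Since $\E\mathcal E_f=1$,
\begin{equation}\label{lin}
R-1=\E[\mathcal E_fG]+O_*(\eps^8).
\end{equation}

\textbf{Step 3. The cancellations.}
By \eqref{tilt}, $\E[\mathcal E_fG]=\lambda\int_0^1\Psi(\eps f,\eps\bar f)\,du$, where
\begin{align*}
\Psi(x,\bar x)&=g_0(x)-\frac{\sqrt{10}}4\,g_1(x)\sin\frac{\bar x}{\sqrt{10}}\\
&=\Big(\frac{x^4}{24}+\frac{x^6}{720}+\cdots\Big)+\Big(\frac{x^3}6+\frac{x^5}{120}+\cdots\Big)\Big(-\frac{\bar x}4+\frac{\bar x^3}{240}-\cdots\Big).
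\end{align*}
Only even total degrees occur. The terms of degree eight and higher contribute at most $C\eps^8|z|^8e^{C\eps|z|}$, which is $O_*(\eps^8)$. So \eqref{lin} becomes
\begin{equation}\label{exp}
R-1=\frac{\lambda\eps^4}{24}\int_0^1f^3(f-\bar f)+\frac{\lambda\eps^6}{1440}\int_0^1\big(2f^6-3f^5\bar f+f^3\bar f^3\big)+O_*(\eps^8).
\end{equation}
Both integrands vanish wherever $\bar f=f$. Order the times and put $t_0=0$. Since $\int\chi=1$, we have $\bar f=f$ outside $\bigcup_{j=0}^r[t_j,t_j+\eps^2]$, a set of measure at most $(r+1)\eps^2$. The first term of \eqref{exp} is thus $O_*(\eps^6)$, and the second is $O_*(\eps^8)$.

Suppose now that $t_0,\dots,t_r$ are more than $\eps^2$ apart. For $j<r$, the function $f$ is constant on $(t_j,t_j+\eps^2)\subset[0,1]$. On that interval, with $f(0-)=0$,
\[
f(u)-\bar f(u)=\big(f(t_j+)-f(t_j-)\big)\int_{(u-t_j)/\eps^2}^1\chi .
\]
The integral of the last factor over the interval is $\eps^2\int x\chi(x)\,dx=0$. After $t_r$ we have $f=0$. So the first term of \eqref{exp} vanishes.

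We have shown that $R-1=O_*(\eps^6)$ for all $\bt$, and $R-1=O_*(\eps^8)$ for separated $\bt$. Lemma \ref{l-lr} gives both Hellinger bounds for the auxiliary model.

\textbf{Step 4. Removing the randomization.}
Return to the given measure $\nu$, and let $N$ be an integer. On each interval $(j/N,(j+1)/N]$, put $\varsigma_N(t)=1$ if $Nt-j\le(1+\beta(j/N))/2$, and $\varsigma_N(t)=-1$ otherwise. Put $\varsigma_N(0)=1$ and take $\xi(t)=\eps\,\varsigma_N(t)$.

Subtracting its jumps from $X$ leaves $1+W(t)-\lambda\eps\int_0^t\varsigma_N$. On $(j/N,(j+1)/N]$, the process $\varsigma_N$ is left continuous and is determined by $W$ up to time $j/N$. Induction on $j$ shows that $W$ is adapted to the filtration of $X$, and that $\xi$ is predictable for it.

The average of $\varsigma_N$ over $(j/N,(j+1)/N]$ is $\beta(j/N)$. As $\beta$ is bounded and continuous,
\[
\alpha_N:=\E\sup_{t\le1}\Big|\int_0^t(\varsigma_N-\beta)\Big|\longrightarrow0 .
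\]
For real $z$, the characteristic function of $Y$ in the new model is
\[
e^{-|z|^2/2}\,\E\exp\Big(i\int f\,dW+\lambda\int(\cos\eps f-1)+i\lambda\int\varsigma_N\,(\sin\eps f-\eps f)\Big).
\]
In the auxiliary model it is the same expression with $\beta$ in place of $\varsigma_N$. Since $f$ has at most $r$ steps, the two differ by at most $C\alpha_N|z|e^{-|z|^2/2}$. So the densities converge uniformly in $(y,\bt)$ as $N\to\infty$. The second moments are bounded, so they also converge in $L^1$, uniformly in $\bt$. Choose $N$ so that the squared Hellinger distance between the two models is at most $\eps^{16}$ for all $\bt$. They have the same twin, and the triangle inequality completes the proof.\hfill$\Box$

\subsection{Proof of Theorem \ref{t-ex} $(ii)$}\label{s63}

\textbf{Step 1. The family.}
Cut $J$ into $N=\lceil n^{2/(12d_*+5)}\rceil$ blocks $[a_j,a_j+h]$, and put $\eps=c_0h^{d_*}$ with a small $c_0\in(0,1]$. Since $d_*\ge5/4$,
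\begin{equation}\label{tune}
\eps\le h,\qquad n\eps^8\le c_0^8,\qquad n^2\eps^{12}h^5\le c_0^{12}.
\end{equation}
Let $\varphi\ne0$ be smooth and supported in $(0,1)$, with $|\varphi|\le1$ and $\varphi(1-x)=-\varphi(x)$. For $\omega\in\{-1,1\}^N$, set
\[
\xi_\omega(t)=\eps\sum_{j=1}^N\omega_j\,\varphi\Big(\frac{t-a_j}h\Big).
\]
For small $c_0$ these functions lie in $\Xi_d$. They share the same square, and $\|\xi_\omega\|\asymp\eps$. The twin has $\sigma^2=1+\lambda\xi_\omega^2$, with Lipschitz constant $O(\eps^2/h)$, so it satisfies {\bf(A1)} for large $n$. All these coefficients are smooth, and their derivatives of order at most $d$ are bounded uniformly in $n$.

\textbf{Step 2. One path.}
Here $R_\omega=\exp\big(\lambda\int(g_0+g_1)(\xi_\omega f)\big)$, and \eqref{g} gives
\[
R_\omega-1=\frac\lambda6\int_0^1\xi_\omega^3f^3+O_*(\eps^4).
\]
If block $j$ contains no observation time, then $f$ is constant on it. By the antisymmetry of $\varphi$, that block contributes nothing to the last integral, and $R_\omega$ does not depend on $\omega_j$. Let $\E_\omega$ denote the uniform average over the signs. Since $\eps\le h$, we obtain
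\begin{equation}\label{one}
R_\omega-1=O_*(\eps^3h),\qquad\E_\omega R_\omega-1=O_*(\eps^4).
\end{equation}

Let $\mathcal L_\omega(\bt,y)=R_\omega^*(y)\,\mathbb I\{y\in\mathcal B\}$ be the truncated likelihood ratio of one path. Write $\E_0$ for expectation under the twin, including the times, and put
\[
F(\omega,\omega')=\E_0\big[(\mathcal L_\omega-1)(\mathcal L_{\omega'}-1)\big].
\]
By \eqref{one} and Lemma \ref{l-lr}, $\E_{\omega,\omega'}F=\E_0(\E_\omega\mathcal L_\omega-1)^2\le C\eps^8$. They also show that $\mathcal L_\omega-1$ has norm at most $C\eps^3h$ in $L^2(\phi)$, for every $\bt$. Changing $\omega_j$ affects $\mathcal L_\omega$ only when a time falls in block $j$, which has probability at most $Ch$. By the Cauchy--Schwarz inequality for fixed $\bt$, changing one of the $2N$ signs therefore changes $F$ by at most $C\eps^6h^3$.

\textbf{Step 3. The whole sample.}
Let $\overline{\mathcal L}$ be the average over $\omega$ of the product of $\mathcal L_\omega$ over the $n$ paths. Since $\E_0\mathcal L_\omega\le1$, we have $0\le\E_0[\mathcal L_\omega\mathcal L_{\omega'}]\le1+F$. So \eqref{mcd} and \eqref{tune} give
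\[
\E_0\overline{\mathcal L}^{\,2}\le\E_{\omega,\omega'}e^{nF}\le\exp\big(Cn\eps^8+Cn^2\eps^{12}h^5\big)\le e^{Cc_0^8}.
\]
By Lemma \ref{l-lr}, $\E_0\overline{\mathcal L}\ge1-Cn\eps^{16}=1-o(1)$. The true likelihood ratio of the mixture is at least $\overline{\mathcal L}$. Hence, for any test $\psi$, the type I error and the largest type II error sum to at least
\[
\E_0\psi+\E_0\big[\overline{\mathcal L}\,(1-\psi)\big]\ge1-\E_0|\overline{\mathcal L}-1|\ge1-\big(e^{Cc_0^8}-1+o(1)\big)^{1/2}.
\]
This exceeds $1-\gamma$ when $c_0$ is small and $n$ is large.\hfill$\Box$

\end{document}
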